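# Hardness of Partial Information Elicitation: One Edge, Two Stories

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer wants a truthful report from a seller who holds a secret that will never be disclosed. Zohar and Rosenschein proved that deciding whether some payment scheme works for a given probability mass of secrets is NP-complete, and that, unless P = NP, the best mass cannot be approximated within any constant factor.

We give a short proof of this theorem. The secret and the information for sale are two random vertices of a graph, truthfulness is obtained with payments of 0 and 1, and each truth-telling constraint compares just two payments.

Like the original, this proof relies on the inapproximability of Independent Set, and hence on the PCP theorem. A second, elementary reduction removes that dependence. It starts from the NP-completeness of Partition, applies when a single bit is sold, and also yields the NP-completeness of single-use mechanism design.

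## Introduction

It is said that there are two sides to every story. This is a real obstacle for a buyer of information. If two honest sellers would tell different stories while the buyer sees the same evidence, no payment rule can make each story more profitable than the other. The buyer must choose between the sellers, and we shall see that such choices already make mechanism design hard.

### Our Setting

We work in the partial revelation model of (Zohar & Rosenschein 2006). A seller reports the value of a random variable and is paid according to that report and a later observation. The seller's beliefs also depend on a secret, so one scheme may induce honesty under some secrets and lying under others. The buyer seeks a scheme that works with the highest possible probability.

### Contribution of the Paper

We reprove the main theorem of Zohar and Rosenschein (their Proposition 3) at full strength.

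Their reduction from Independent Set builds a two-dimensional arrangement of probability vectors for each edge. One direction is a linear separation argument. The other uses probability vectors normalized to unit length as payments, and the conference paper omits the check that these work. Our reduction starts from the same problem, but makes the buyer's observation a deterministic function of the state. The gadgets, expectations and norms disappear, and each direction is verified in a few lines.

We then show that the theorem needs no prior inapproximability result. This second proof is longer on the page than the first, but the only hardness result it uses is the NP-completeness of Partition. It also proves the single-use result (their Proposition 4), for which they sketched a separate reduction.

The next section defines the model. The two proofs follow, and the two reductions can be read independently. We end with related work and conclusions.

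## The Model

There are three finite random variables: the information for sale $X$, which has at least two values, the seller's secret $S$, and the buyer's observation $\Omega$. An instance consists of the table of rational numbers
$$p_{\omega,x,s}=\Pr(\Omega=\omega,\ X=x,\ S=s)$$
and the rational cost $c\ge 0$ of learning $X$. We write $p_s=\Pr(S=s)$. A *payment scheme* $u$ pays $u_{\omega,x}$ when $x$ is reported and $\omega$ is observed.

### Proper Payment Schemes

**Definition 1.** *A scheme $u$ is* proper for the state $(s,x)$ *if*
$$\sum_\omega p_{\omega,x,s}\,(u_{\omega,x}-u_{\omega,x'})>0\qquad\text{for all }x'\ne x. \tag{1}$$
*It is* proper for the secret $s$ *if it is proper for $(s,x)$ for every $x$.*

**Definition 2.** *The* single-use *and* reusable confidence levels *of $u$ are, respectively,*
$$\theta_1(u)=\Pr\big(u\text{ is proper for }(S,X)\big),\qquad \theta_2(u)=\Pr\big(u\text{ is proper for }S\big).$$
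*Their maxima over all schemes are $\theta_1^*$ and $\theta_2^*$.*

### Truth Is Enough

The model also asks that a seller with secret $s$ prefer learning $X$ to guessing it, and prefer participating to abstaining:
$$\sum_{\omega,x}p_{\omega,x,s}(u_{\omega,x}-u_{\omega,x'})>c\,p_s\quad\text{for all }x',\qquad\qquad \sum_{\omega,x}p_{\omega,x,s}\,u_{\omega,x}>c\,p_s. \tag{2}$$

As Zohar and Rosenschein observe, these demands can always be met. If $u$ is proper for $s$, the first sum is positive by (1). Multiplying all payments by a large constant gives the first inequality for all such $s$. Adding a large constant to all payments then gives the second, and leaves differences of payments unchanged.

Including (2) in the definition of properness for a secret therefore preserves $\theta_2^*$, and it cannot raise $\theta_2(u)$ for any $u$. Our results on reusable mechanisms thus hold with or without (2).

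## Complexity of Partial Revelation Mechanisms

**Proposition 1** (Zohar & Rosenschein 2006). *Given an instance and a rational $\theta$, deciding whether $\theta_2^*>\theta$ is NP-complete, and so is deciding whether $\theta_2^*\ge\theta$. Unless P = NP, there is no constant $K\geq 1$ for which a polynomial-time algorithm always finds a scheme with $\theta_2(u)\ge\theta_2^*/K$.*

Let $\alpha(G)$ be the size of a largest independent set in a simple graph $G$ with $n$ vertices. Deciding whether $\alpha(G)\ge k$ is NP-complete (Karp 1972). For every fixed $0<\varepsilon<1$, approximating $\alpha(G)$ within a factor $n^{1-\varepsilon}$ is NP-hard (Zuckerman 2007). Both results are stated there for cliques, that is, for the complement graph.

**Proof:** For membership in NP, guess a set of secrets with enough total probability. Their constraints (1) form a homogeneous system $Au>0$. By scaling, it is solvable exactly when $Au\ge\mathbf 1$ is, and linear programming decides this in polynomial time.

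For hardness, take a graph $G$ with $n\ge2$ vertices. Let $S$ and $X$ be independent, uniformly random vertices, and let
$$\Omega=\begin{cases}\{X,S\}&\text{if $X$ and $S$ are adjacent,}\\ \{X\}&\text{otherwise.}\end{cases} \tag{3}$$
The probability table has polynomial size. Each state $(s,x)$ has probability $1/n^2$ and determines the observation $\omega$. So (1) says simply that $u_{\omega,x}>u_{\omega,x'}$ for all $x'\ne x$.

1. **The secrets for which a scheme is proper form an independent set.**

   If $e=\{s,t\}$ is an edge, the states $(s,t)$ and $(t,s)$ both produce the observation $e$. Properness for the secret $s$ requires $u_{e,t}>u_{e,s}$. Properness for the secret $t$ requires the reverse.

2. **For every independent set $W$, some scheme is proper for all secrets in $W$.**

   Let $u_{\omega,y}=1$ if $y\in\omega$ and $\omega\setminus\{y\}\subseteq W$, and let $u_{\omega,y}=0$ otherwise. In a state $(s,x)$ with $s\in W$, the truth earns 1. A lie $y\neq x$ could earn 1 only if $\omega$ were the edge $\{x,s\}$, with $y=s$ and $x\in W$. That edge would lie inside $W$, so every lie earns 0.

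Hence
$$\theta_2^*=\alpha(G)/n.$$
The threshold $\theta=(k-\frac12)/n$ makes both decision problems NP-hard. From a scheme with $\theta_2(u)\ge\theta_2^*/K$, checking (1) extracts an independent set of size at least $\alpha(G)/K$. Unless P = NP, this rules out every constant factor, and even the factor $|S|^{1-\varepsilon}$, where $|S|=n$ is the number of secrets. □

## Hardness Without the PCP Theorem

The proof above is complete, but it inherits its approximation gap from a deep theorem. We now create the gap directly.

The *Partition* problem asks, given positive integers $w=(w_1,\dots,w_n)$, whether $w\cdot y=0$ for some $y\in\{-1,1\}^n$. It is NP-complete (Karp 1972).

We pass through linear equations. Consider a list $\ell_1,\dots,\ell_N$ of homogeneous linear forms in a real vector $z$ that has a distinguished coordinate $z_0$. Let $\mu$ be the largest number of forms in the list that vanish together at a point with $z_0=1$.

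### Creating a Gap

**Proposition 2.** *Fix an integer $K\ge1$. From a Partition instance one can compute, in polynomial time, an integer $B\geq 1$ and a list of forms with positive integer coefficients, such that $\mu>KB$ if the instance is solvable and $\mu\le B$ if it is not.*

**Proof:** Let $q$ be the least prime above $Kn$, so $q\le2Kn$ by Bertrand's postulate. For $0\le t<q$, let $r_t\in\{0,\dots,q-1\}^n$ be the vector $(1,t,\dots,t^{n-1})$ reduced modulo $q$. Any $n$ of these vectors are linearly independent over $\mathbb R$, since modulo $q$ their determinant is a nonzero Vandermonde determinant.

The coordinates of $z$ are $z_0$, a vector $y\in\mathbb R^n$, a matrix $Y\in\mathbb R^{n\times n}$, and one slack variable. Let $\sigma(z)$ be the sum of all coordinates. For each $t$ and each integer $a$ with $|a|\le nq$, form the system
$$w\cdot y=0,\qquad Y_{ii}=z_0\ \ (1\le i\le n),\qquad r_t\cdot y=az_0,\qquad Yr_t=ay,\qquad\sigma(z)=0. \tag{4}$$
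There are $T=q(2nq+1)$ systems.

1. **If the instance is solvable, some point with $z_0=1$ satisfies $q$ systems.**

   Take a solution $y$, put $Y=yy^{\top}$, and choose the slack variable so that $\sigma(z)=0$. For every $t$, the system with $a=r_t\cdot y$ holds.

2. **If a point with $z_0=1$ satisfies $n$ systems, the instance is solvable.**

   These systems have distinct values of $t$, since $a=r_t\cdot y$. Each gives $(Y-yy^{\top})r_t=ay-ay=0$. By linear independence, $Y=yy^{\top}$. Thus $y_i^2=Y_{ii}=1$ for all $i$, and $w\cdot y=0$.

It remains to turn systems into single forms. Write each system as $f_0=\dots=f_m=0$, with $m=2n+2$ and $f_m=\sigma$. All coefficients are integers of absolute value at most $C=nq+\max_iw_i$. Put $J=mT$, and for each system list the $J$ forms
$$f_0+jf_1+\dots+j^mf_m,\qquad j=C+1,\dots,C+J.$$
The list has polynomial bit length. Since $f_m=\sigma$, every coefficient is at least $j^m-(j-1)(1+j+\dots+j^{m-1})=1$.

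At a point that satisfies a system, all $J$ of its forms vanish. At any other point at most $m$ of them do, because a nonzero polynomial in $j$ of degree at most $m$ has at most $m$ roots. So at a point satisfying exactly $b$ systems, the number of vanishing forms lies between $bJ$ and $bJ+mT=(b+1)J$.

Take $B=nJ$. If the instance is solvable, Step 1 gives $\mu\ge qJ>KB$. Otherwise Step 2 gives $b\le n-1$ whenever $z_0=1$, so $\mu\le B$. □

### Selling a Single Bit

When $X$ has two values, each secret imposes two strict inequalities. Together they can say that one linear form is nearly zero.

**Proposition 3.** *From a list of $N\geq1$ forms with positive integer coefficients one can compute, in polynomial time, an instance with two-valued $X$ in which*
$$\theta_2^*=\frac{\mu}{N},\qquad\theta_1^*=\frac12\Big(1+\frac\mu N\Big).$$

**Proof:** Let $d$ be the number of variables and $L$ the largest coefficient. Put $H=(d+1)!\,L^d$, a number of polynomial bit length.

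Let $(S,X)$ be uniform on $\{1,\dots,N\}\times\{-1,1\}$, and let $\Omega$ range over the $d$ coordinates of $z$. Given the state $(s,x)$, the probability of $\omega$ is proportional to the coefficient of $z_\omega$ in $H\ell_s(z)+xz_0$. These coefficients are positive.

For a scheme $u$, set $z_\omega=u_{\omega,1}-u_{\omega,-1}$. Every real vector $z$ arises in this way. Constraint (1) for the state $(s,x)$ reads $z_0+xH\ell_s(z)>0$, so
$$u\text{ is proper for }s\iff H\,|\ell_s(z)|<z_0. \tag{5}$$
A point attaining $\mu$ therefore shows that $\theta_2^*\ge\mu/N$.

Conversely, suppose (5) holds for all $s$ in a nonempty set $W$, so that $z_0>0$. We claim that the forms $\ell_s$, $s\in W$, have a common zero whose distinguished coordinate is 1. If not, that coordinate vanishes on their common kernel. As a linear form, it is then a combination $\sum\lambda_s\ell_s$ of at most $d$ linearly independent forms with $s\in W$. Cramer's rule, applied to a nonsingular square submatrix of their integer coefficients, gives $|\lambda_s|\le d!\,L^d$. Evaluating at $z$ and using (5) yields
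$$z_0\le d\cdot d!\,L^d\cdot\frac{z_0}{H}<z_0,$$
a contradiction. Thus $|W|\le\mu$, and $\theta_2^*=\mu/N$.

Finally, if $u$ is not proper for $s$, it is proper for at most one of the two states $(s,\pm1)$, and for exactly one when $z_0>0$. So $\theta_1(u)\le(1+\theta_2(u))/2$, with equality at a point attaining $\mu$. □

**Proposition 4.** *Proposition 1 holds even when $X$ is restricted to two values. Deciding whether $\theta_1^*>\theta$, or whether $\theta_1^*\ge\theta$, is also NP-complete, with or without this restriction.*

**Proof:** Membership in NP is shown as before, guessing a set of states in the single-use case.

For hardness, compose Propositions 2 and 3. A solvable Partition instance gives $\theta_2^*>KB/N$, and an unsolvable one gives $\theta_2^*\le B/N$. A scheme within a factor $K$ of optimal thus has $\theta_2(u)>B/N$ exactly when the instance is solvable, and $\theta_2(u)$ can be computed in polynomial time from (1).

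For the decision problems take $K=1$. Use the threshold $\tau=(B+\frac12)/N$ for $\theta_2^*$, and $(1+\tau)/2$ for $\theta_1^*$. □

## Related Work

**Information Elicitation** The model, both hardness theorems for unrestricted $X$, the scaling argument and the NP certificate are due to (Zohar & Rosenschein 2006). So is the plan of reducing from Independent Set with one secret per vertex. What is new in our first proof is the distribution (3) and its 0/1 payments. The same authors treat the subject at greater length in (Zohar & Rosenschein 2008). Our comparison is with the conference text, as we have not examined the proofs in the journal article. We know of no proof by other authors.

**Conflicts as Shared Resources** In (3), adjacent secrets compete for the observation that names their edge. This is the familiar device of representing a vertex by its incident edges, which also underlies the hardness of Set Packing (Karp 1972).

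**Linear Equations** Maximizing the number of satisfied linear equations over the rationals was shown to be hard to approximate, using the PCP theorem, by (Amaldi & Kann 1995) and (Arora et al. 1997). We therefore do not claim the gap in Proposition 2 as a new result. Merging equations by powers of a parameter also comes from that line of work.

Replacing the products $y_iy_j$ by a matrix, and testing that matrix against vectors, is borrowed from (Arora et al. 1998). Closest in spirit to our argument are the dot-product proofs of (Bitansky et al. 2024), which give hardness of approximation for linear equations over finite fields without the PCP theorem, and the PCP-free reductions for codes of (Bhattiprolu, Guruswami, & Ren 2025). Vandermonde vectors reduced modulo a prime are a standard tool, used in hardness reductions by, for example, (Hair & Sahai 2026).

## Conclusion and Future Research

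Designing reusable mechanisms is hard for a plain reason: two secrets may need opposite rankings of two reports after the same observation, and every graph is a pattern of such conflicts. The problem also remains hard to approximate within any constant when only one bit is sold, and this follows from Partition by elementary linear algebra.

Our first reduction gives the factor $|S|^{1-\varepsilon}$, but uses many values of $X$ and relies on the PCP theorem. It would be interesting to reach the same factor by an argument as elementary as the second.
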